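\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Every stable Mercer kernel is dominated by an absolutely integrable one, but the price can be exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reproducing kernel Hilbert space (RKHS) over the positive real line is stable if all its elements are absolutely integrable. Such spaces model impulse responses in linear system identification, and their stability is usually certified by checking that the kernel is absolutely integrable. Bisiacco and Pillonetto showed that this check misses some stable Mercer kernels. Here we determine how much is lost by using only spaces that pass it. Every stable Mercer RKHS is contained in an RKHS with an absolutely integrable Mercer kernel, which we call an integrable envelope. Suppose that $O(\eps^{-p})$ linear parameters describe the unit ball of the original space within $\eps$ in the $\cL_1$ norm. If $p<4$, the same holds for some envelope. If $p>4$, there is always an envelope described by $\exp(\eps^{-(p-4)+o(1)})$ parameters, and the exponent $p-4$ is optimal in the worst case. For $p=4$ the worst-case cost is quasi-polynomial. The extremal kernels are sums of damped sinusoids. For $p>4$, with inputs limited only in amplitude and Gaussian output noise, their unit balls can be identified from polynomially many measurements, while the unit ball of every integrable envelope needs $\exp(c\,\eps^{-(p-4)})$.
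\end{abstract}

\section{Introduction}

A positive semidefinite kernel $K$ determines a reproducing kernel Hilbert space (RKHS) $\cH_K$, whose norm $\|\cdot\|_K$ can serve as a penalty in function estimation \cite{Aronszajn,Wahba}. Since \cite{PDN}, this approach has been widely used to estimate impulse responses of linear systems, see \cite{Survey,Book}. The natural requirement in this setting is that every element of $\cH_K$ be BIBO stable, i.e.\ that $\cH_K\subset\cL_1$, where $\cL_1$ is the space of absolutely integrable functions on $\R_+=[0,\infty)$. The kernel and its RKHS are then called stable. Kernels in this paper are real and, in continuous time, always Mercer (continuous).

Stability holds exactly when the integral operator with kernel $K$ maps $\cL_\infty$ into $\cL_1$ \cite{Carmeli,Dinuzzo}. Equivalently, the norm of this operator, which is
\begin{equation}\label{opnorm}
\|K\|_{\infty,1}=\sup\big\{\|g\|_1^2:\ \|g\|_K\le1\big\},
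\end{equation}
must be finite. Since \eqref{opnorm} is hard to evaluate, one normally verifies the stronger condition
\begin{equation}\label{abs}
\|K\|_1=\int_{\R_+^2}|K(t,s)|\,dt\,ds<\infty .
\end{equation}
Bisiacco and Pillonetto proved that \eqref{abs} is not necessary, first in discrete time \cite{BPsiam} and then for Mercer kernels \cite{BPmercer}. Other inclusions among classes of kernels are established in \cite{BPfound,KSdsri,PBcompat}. These results tell us which classes are different, but they do not say whether the difference matters for modeling. A stable space that fails \eqref{abs} might lie inside a slightly larger space that satisfies it. So we ask:
\emph{can every stable RKHS be replaced by a larger one with an absolutely integrable kernel, and how much larger must it be?}

Write $K\preceq Q$ if $Q-K$ is positive semidefinite. One has $\cH_K\subset\cH_Q$ if and only if $K\preceq cQ$ for some $c>0$ \cite{Aronszajn}. An \emph{integrable envelope} of $K$ is a Mercer kernel $Q$ with $\cH_K\subset\cH_Q$ and $\|Q\|_1<\infty$. The first half of the question has a positive answer.

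\begin{theorem}\label{thm:exist}
A Mercer kernel $K$ is stable if and only if it has an integrable envelope. In that case, for every $\eta>0$ there is a pointwise nonnegative Mercer kernel $Q\succeq K$ with $\|Q\|_1\le\frac\pi2\|K\|_{\infty,1}+\eta$.
\end{theorem}

The second half is our main subject. In the tradition of metric complexity and $n$-widths \cite{Zames,Pinkus}, we measure the size of a stable RKHS by its \emph{effective dimension}
\begin{equation}\label{dim}
d_K(\eps)=\min\big\{\operatorname{codim}Y:\ Y\subset\cH_K\text{ a closed subspace},\ \|g\|_1\le\eps\|g\|_K\ \ \forall g\in Y\big\}.
\end{equation}
This is the number of terms that an orthonormal expansion in $\cH_K$ must retain to reproduce the whole unit ball within $\eps$ in $\cL_1$. Recall that the $\cL_1$ error of an impulse response is the peak output error over inputs of unit amplitude.

The next two theorems say that, in the worst case, passing to an integrable envelope turns an effective dimension $d$ into roughly $\exp(\eps^4d)$.

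\begin{theorem}\label{thm:upper}
Let $K$ be a stable Mercer kernel, scaled so that $\|K\|_{\infty,1}\le1$, and let $m_j=d_K(2^{-j})$. There is a Mercer kernel $Q\succeq K$ with $\|Q\|_1\le63$ such that, for all $J\ge1$,
\begin{equation}\label{general}
d_Q(4\cdot2^{-J})\le m_J+\sum_{j=1}^J\exp\Big(16j\,\big(1+j^4\,16^{-j}m_j\big)\Big).
\end{equation}
In particular, if $d_K(\eps)=O(\eps^{-p})$ with $p\ge4$, then for some $C$ and all small $\eps$
\begin{equation}\label{upper}
d_Q(\eps)\le\exp\big(C\eps^{-(p-4)}\log^5(1/\eps)\big).
\end{equation}
If $d_K(\eps)=O(\eps^{-p})$ with $p<4$, some integrable envelope has effective dimension $O(\eps^{-p})$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $p\ge4$ there is a bounded stable Mercer kernel
\begin{equation}\label{modal}
K(t,s)=\sum_{a=1}^\infty\lambda_a\,e^{-\beta_a(t+s)}\cos\big(\omega_a(t-s)\big),\qquad \lambda_a,\beta_a,\omega_a>0,
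\end{equation}
with $d_K(\eps)=O(\eps^{-p})$ and the following property. For every integrable envelope $Q$ of $K$ there is $c>0$ such that, for all small $\eps$,
\begin{equation}\label{lower}
d_Q(\eps)\ge
\begin{cases}
\exp\big(c\,\eps^{-(p-4)}\big)&\text{if }p>4,\\[2pt]
\exp\big(c\log^2(1/\eps)\big)&\text{if }p=4.
\end{cases}
\end{equation}
\end{theorem}

The kernel \eqref{modal} cannot be its own envelope, so it is stable and not absolutely integrable. Theorem~\ref{thm:lower} thus contains the result of \cite{BPmercer}, and adds that no enlargement of polynomial size removes the defect. It does so within a familiar class: \eqref{modal} describes a parallel connection of damped oscillators, as in \cite{ZC}. In Section~\ref{sec:stat} we deduce that the same exponential gap appears in the number of noisy measurements needed for identification.

The proofs draw on several earlier ideas. Theorem~\ref{thm:exist} combines the little Grothendieck theorem \cite{Grothendieck,Pisier}, which directly gives its discrete-time version, with a passage from matrices to Mercer kernels like the one in \cite{BPmercer}. The closest relative of Theorems~\ref{thm:upper} and~\ref{thm:lower} that we know is the uniform approximation property of $\cL_1$ \cite{PR}. There one looks for a bounded operator of small rank that fixes a given subspace, and exponential rank can be necessary \cite{FJS}. Our constraints are different: an envelope has to be positive semidefinite, need not fix anything, and is controlled only through \eqref{abs}. The main new step is Proposition~\ref{prop:key}. It builds an analogue of the de la Vall\'ee Poussin kernel, used on groups in \cite{BozP}, for an arbitrary matrix of finite rank. The role of translation invariance is played by Forster's radial isotropic position \cite{Barthe,Forster}, and the rank is controlled by counting polynomials, as in the bounds on nearly orthogonal vectors of \cite{Welch,Alon}.

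\section{The integrable envelope}

We begin with some notation and elementary facts. Let $\cD_\infty$ be the set of measurable $u:\R_+\to[-1,1]$. The map $\Phi(t)=K(\cdot,t)$ is continuous from $\R_+$ to $\cH_K$. If $u\in\cD_\infty$ has compact support, the vector $Ku=\int u(t)\Phi(t)\,dt$ represents the functional $g\mapsto\int gu$. Hence, with suprema taken over such $u$,
\begin{equation}\label{quad}
\|K\|_{\infty,1}=\sup_u\|Ku\|_K^2=\sup_u\int_{\R_+^2}K(t,s)u(t)u(s)\,dt\,ds .
\end{equation}
This shows that $\|\cdot\|_{\infty,1}$ is at most $\|\cdot\|_1$ and is subadditive, also along locally uniformly convergent series. For a positive semidefinite matrix $M$ with finitely or countably many rows, put $\|M\|_1=\sum_{i,l}|M_{il}|$ and let $\|M\|_{\infty,1}$ be the supremum of $u^TMu$ over finitely supported $u$ with $|u_i|\le1$. The Euclidean and Frobenius norms are denoted by $|\cdot|$ and $\|\cdot\|_F$.

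The rank of a kernel is the dimension of its RKHS. We will use \eqref{dim} in the form
\begin{equation}\label{split}
d_K(\eps)\le r\iff K=K_0+K_1\ \text{ with }\ \rank K_0\le r,\quad\|K_1\|_{\infty,1}\le\eps^2,
\end{equation}
where $K_0,K_1$ are Mercer kernels. For the forward implication, take the kernels of $Y^\perp$ and $Y$. For the reverse one, recall from \cite{Aronszajn} that there is a linear isometry $g\mapsto(g_0,g_1)$ from $\cH_K$ into $\cH_{K_0}\oplus\cH_{K_1}$ with $g=g_0+g_1$, and take $Y=\{g:g_0=0\}$. Note also that $d_{cK}(\eps)=d_K(\eps/\sqrt c)$.

Finally, if $K$ is stable, the inclusion $\cH_K\to\cL_1$ is compact. Indeed, a weakly null sequence in $\cH_K$ tends to zero pointwise and weakly in $\cL_1$, hence in $\cL_1$ norm by the theorems of Dunford--Pettis and Vitali. In particular $d_K(\eps)<\infty$, since otherwise we could select an infinite orthonormal sequence with $\|g_n\|_1>\eps$.

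\subsection{From Mercer kernels to matrices}\label{sub:transfer}

Let $K$ be stable and fix $\delta>0$. Let $\psi_i$ be the piecewise linear hat functions of a locally finite grid on $\R_+$, so that $\psi_i\ge0$ and $\sum_i\psi_i=1$. Since $\Phi$ is uniformly continuous on compact sets, the grid can be chosen so that $\|\Phi(t)-\Phi(s)\|_K\le\delta e^{-t}$ whenever $t$ and $s$ lie in the support of the same $\psi_i$. Define
\[
\varphi_i=\frac{\psi_i}{\int\psi_i},\qquad z_i=K\psi_i,\qquad \Delta(t)=\Phi(t)-\sum_i\varphi_i(t)z_i .
\]
The map $\Delta$ is continuous and equals $\sum_i\psi_i(t)\int\varphi_i(s)(\Phi(t)-\Phi(s))\,ds$. Therefore
\begin{equation}\label{resid}
\int_0^\infty\|\Delta(t)\|_K\,dt\le\delta .
\end{equation}
To any positive semidefinite matrix $S$ we associate the kernel
\[
\bar S(t,s)=\sum_{i,l}S_{il}\,\varphi_i(t)\varphi_l(s).
\]
The sum is locally finite, so $\bar S$ is a Mercer kernel. The map $S\mapsto\bar S$ preserves $\preceq$. Since the $\varphi_i$ are probability densities, it does not increase $\|\cdot\|_1$ or $\|\cdot\|_{\infty,1}$, and clearly it does not increase the rank. Setting $M_{il}=\langle z_i,z_l\rangle_K$ and $E(t,s)=\langle\Delta(t),\Delta(s)\rangle_K$, the inequality $\|x+y\|^2\le(1+\gamma)\|x\|^2+(1+\gamma^{-1})\|y\|^2$ gives
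\begin{equation}\label{dom}
K\preceq(1+\gamma)\bar M+(1+\gamma^{-1})E\quad\forall\gamma>0,\qquad\|E\|_1\le\delta^2 .
\end{equation}

For a closed subspace $Z\subset\cH_K$ with orthogonal projection $P_Z$, let $M^Z_{il}=\langle P_Zz_i,z_l\rangle_K$ and $E^Z(t,s)=\langle P_Z\Delta(t),\Delta(s)\rangle_K$. Both are positive semidefinite, of rank at most $\dim Z$.

\begin{lemma}\label{lem:transfer}
If $\|g\|_1\le\eps\|g\|_K$ for all $g\in Z$, then $\|M^Z\|_{\infty,1}\le\eps^2$ and $\|E^Z\|_{\infty,1}\le4\eps^2$.
\end{lemma}

\begin{proof}
The assumption gives $\|P_ZKu\|_K\le\eps$ for every compactly supported $u\in\cD_\infty$. If $(u_i)$ is finitely supported and $|u_i|\le1$, then $\sum_iu_iz_i=K(\sum_iu_i\psi_i)$ with $\sum_iu_i\psi_i\in\cD_\infty$. This proves the first bound. The second follows from $\int u\Delta=Ku-Ku'$, where $u'=\sum_i(\int u\varphi_i)\psi_i\in\cD_\infty$.
\end{proof}

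The little Grothendieck theorem (\cite{Grothendieck}, see \cite[Section 5]{Pisier}) states that, for every finite positive semidefinite matrix $M$, there are weights $w_i\ge0$ such that
\begin{equation}\label{GT}
M\preceq W:=\diag(w_i),\qquad\sum_iw_i\le\frac\pi2\|M\|_{\infty,1}.
\end{equation}
The same holds for infinite matrices with $\|M\|_{\infty,1}<\infty$. One applies the theorem to the leading principal submatrices, extracts a coordinatewise convergent subsequence of weights, and uses Fatou's lemma.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
If $Q$ is an integrable envelope, then $\cH_K\subset\cH_Q\subset\cL_1$. Conversely, let $K$ be stable. Lemma~\ref{lem:transfer} with $Z=\cH_K$ gives $\|M\|_{\infty,1}\le\|K\|_{\infty,1}$. With $W$ as in \eqref{GT}, put
\[
Q(t,s)=(1+\gamma)\bar W(t,s)+(1+\gamma^{-1})\big(E(t,s)+\|\Delta(t)\|_K\|\Delta(s)\|_K\big).
\]
This is a pointwise nonnegative Mercer kernel, and $Q\succeq K$ by \eqref{dom}. By \eqref{resid},
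\[
\|Q\|_1\le(1+\gamma)\frac\pi2\|K\|_{\infty,1}+2(1+\gamma^{-1})\delta^2 .
\]
It suffices to choose first $\gamma$ and then $\delta$ small.
\end{proof}

This proof gives no control of $d_Q$ in terms of $d_K$, because $W$ may have infinite rank even when $M$ has rank one. We will look for matrices between $M$ and $W$ whose rank and $\|\cdot\|_1$ norm are both small.

\subsection{Polynomials on weighted sets of points}

Two lemmas are needed. The first is a weak form of Macaulay's bound on the growth of Hilbert functions \cite{Macaulay}.

\begin{lemma}\label{lem:growth}
Let $X\subset\R^m$ and let $h_k$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $k$. Then $k\,h_k\le(m+k)\,h_{k-1}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Order the monomials by degree and then lexicographically. Call a monomial standard if, on $X$, it is not a linear combination of smaller ones. There are exactly $h_k$ standard monomials of degree at most $k$. Since the order is preserved by multiplication, every divisor of a standard monomial is standard.

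Let $\mathcal B_k$ be the set of vectors $b=(b_0,\dots,b_m)$ of nonnegative integers with sum $k$ such that $x_1^{b_1}\cdots x_m^{b_m}$ is standard. It has $h_k$ elements, and decreasing a positive coordinate of $b\in\mathcal B_k$ by one gives an element of $\mathcal B_{k-1}$. Thus
\[
k\,h_k=\sum_{b\in\mathcal B_k}\sum_{i=0}^mb_i\le\sum_{a\in\mathcal B_{k-1}}\sum_{i=0}^m(a_i+1)=(m+k)\,h_{k-1}.\qedhere
\]
\end{proof}

The second lemma rests on the following form of Forster's theorem, see \cite{Barthe,Forster,HKLM} and \cite[Theorem 2.1]{DKT}. Let $y$ be a random vector taking finitely many nonzero values in a Euclidean space $Y$ of dimension $a$. If $\Pr(y\in Y')<\dim Y'/a$ for every subspace $Y'$ other than $\{0\}$ and $Y$, there is an invertible linear map $L$ on $Y$ such that
\begin{equation}\label{forster}
\mathbb E\,\frac{(Ly)(Ly)^T}{|Ly|^2}=\frac1a\,I .
\end{equation}
As in \cite{DKT}, we meet the hypothesis by passing to a subset. Given weights $w_i$, write $w(A)=\sum_{i\in A}w_i$.

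\begin{lemma}\label{lem:balanced}
Let $\Omega$ be finite and nonempty, and let $y_i\in\R^D\setminus\{0\}$ and $w_i>0$ for $i\in\Omega$. There are $A\subset\Omega$ with $w(A)\ge w(\Omega)/D$ and numbers $c_i>0$, $i\in A$, such that the orthogonal projection $P$ of $\R^A$ onto $U=\{(c_i\,y_i^Tq)_{i\in A}:q\in\R^D\}$ satisfies
\begin{equation}\label{balanced}
P_{ii}=\frac{w_i}{w(A)}\,\dim U\qquad\forall i\in A .
\end{equation}
\end{lemma}

\begin{proof}
Among the nonzero subspaces $Y\subset\R^D$ that maximize $w(\{i:y_i\in Y\})/\dim Y$, choose one of least dimension $a$. Put $A=\{i:y_i\in Y\}$. Comparison with $\R^D$ gives $w(A)\ge w(\Omega)/D$. Every nonzero proper subspace of $Y$ has a strictly smaller ratio, so \eqref{forster} applies to the distribution with masses $w_i/w(A)$ at the $y_i$, $i\in A$. Set $c_i=\sqrt{a\,w_i/w(A)}\,/\,|Ly_i|$. In orthonormal coordinates on $Y$, the matrix with rows $c_i(Ly_i)^T$ has $a$ orthonormal columns, which span $U$. Hence $P_{ii}=c_i^2|Ly_i|^2=a\,w_i/w(A)$.
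\end{proof}

\subsection{Envelopes of matrices of finite rank}

\begin{proposition}\label{prop:key}
Let $m,k\ge1$ be integers. Let $M$ be a finite or countable positive semidefinite matrix with $\rank M\le m$ and $\|M\|_{\infty,1}<\infty$. There is a matrix $S\succeq M$ such that
\[
\|S\|_{\infty,1}\le\frac\pi2\|M\|_{\infty,1},\qquad
\|S\|_1\le\frac\pi2\Big(1+\sqrt{1+\frac mk}\Big)\|M\|_{\infty,1},\qquad
\rank S\le\binom{m+k}{k}^{4}.
\]
\end{proposition}

\begin{proof}
Assume $M\ne0$ and take $W$ as in \eqref{GT}. Rows of $M$ with $w_i=0$ vanish and can be discarded. After dividing $M$ and $W$ by $\sum_iw_i$, we may assume $\sum_iw_i=1$. We must then obtain $\|S\|_{\infty,1}\le1$ and $\|S\|_1\le1+\sqrt{1+m/k}$.

\emph{Step 1: reduction.}
The matrix $B=W^{-1/2}MW^{-1/2}$ defines an operator on $\ell_2$ with $0\preceq B\preceq I$. Its range $F$ has dimension at most $m$, so there are points $x_i\in\R^m$ such that
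\[
F=\big\{(\sqrt{w_i}\;x_i^Th)_i:\ h\in\R^m\big\}.
\]
We will construct a symmetric operator $R$ such that
\begin{equation}\label{Rprop}
0\preceq R\preceq I,\qquad Rf=f\quad\forall f\in F .
\end{equation}
If $\Pi$ is the orthogonal projection onto $F$, then $R-\Pi=(I-\Pi)R(I-\Pi)\succeq0$, so that $B\preceq\Pi\preceq R$. Thus $S=W^{1/2}RW^{1/2}$ satisfies $M\preceq S\preceq W$, and in particular $\|S\|_{\infty,1}\le1$. It remains to choose $R$ with small rank and with a small value of $\|S\|_1=\sum_{i,l}\sqrt{w_iw_l}\,|R_{il}|$.

\emph{Step 2: partition of the indices.}
Let $D=\binom{m+k}k\ge m+1$. Let $y_i\in\R^D$ list the values at $x_i$ of the monomials of degree at most $k-1$, padded with zeros. It is nonzero because of the constant monomial. Start from a finite set of indices of weight at least $1-\frac1{2m}$. Remove from it the subset given by Lemma~\ref{lem:balanced} and repeat on what is left, until nothing is left or $mD$ subsets have been removed. The weight left in the finite set is at most $(1-1/D)^{mD}\le e^{-m}\le\frac1{2m}$. So the indices are partitioned into at most $mD$ finite sets satisfying \eqref{balanced} and a set $A_0$ with $w(A_0)\le1/m$.

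The operator $R$ will be block diagonal with respect to this partition. To obtain \eqref{Rprop}, it suffices that each block lie between $0$ and $I$ and fix the restrictions of the elements of $F$.

\emph{Step 3: the main blocks.}
Let $A$ be one of the sets satisfying \eqref{balanced}, with its numbers $c_i$. Let $P$ and $P'$ be the orthogonal projections of $\R^A$ onto
\[
U=\big\{(c_i\,q(x_i))_{i\in A}:\deg q\le k-1\big\},\qquad U'=\big\{(c_i\,q(x_i))_{i\in A}:\deg q\le k\big\},
\]
where $q$ ranges over polynomials. Put $a=\dim U$ and $a'=\dim U'$. Both are at most $D$, and $a'/a\le1+m/k$ by Lemma~\ref{lem:growth}. Define the block by
\[
R^A_{il}=\frac{P_{il}\,P'_{il}}{\sqrt{P_{ii}P_{ll}}},\qquad i,l\in A .
\]
By the Schur product theorem it is positive semidefinite, and its rank is at most $aa'\le D^2$. Given $f\in\R^A$, write $f_i=\sqrt{P_{ii}}\,\xi_i$ and $\Xi=\diag(\xi_i)$. Then
\begin{equation}\label{contraction}
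f^TR^Af=\tr(\Xi P\Xi P')=\|P'\Xi P\|_F^2\le\|\Xi P\|_F^2=\sum_{i\in A}\xi_i^2P_{ii}=|f|^2,
\end{equation}
so $R^A\preceq I$. Now let $f$ be the restriction of an element of $F$. By \eqref{balanced}, $P_{ii}$ is proportional to $w_i$, so $\xi_i$ is a linear function of $x_i$. Hence $\Xi U\subset U'$, i.e.\ $P'\Xi P=\Xi P$, and \eqref{contraction} is an equality. Since $I-R^A\succeq0$, it follows that $R^Af=f$. Finally, \eqref{balanced} and the Cauchy--Schwarz inequality give
\[
\sum_{i,l\in A}\sqrt{w_iw_l}\,|R^A_{il}|=\frac{w(A)}a\sum_{i,l\in A}|P_{il}P'_{il}|\le\frac{w(A)}a\sqrt{aa'}\le w(A)\sqrt{1+\frac mk}.
\]

\emph{Step 4: the last block.}
On $A_0$ we take the orthogonal projection onto the restrictions of the elements of $F$. Its rank is at most $m$. By the Cauchy--Schwarz inequality it contributes at most $w(A_0)\sqrt m\le1$ to $\|S\|_1$. Summing over the blocks, we obtain $\|S\|_1\le1+\sqrt{1+m/k}$ and $\rank S\le m+mD^3\le D^4$.
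\end{proof}

The estimate of Step 4, applied to $B$ with $\|B\|_F\le\sqrt m$, also gives the elementary bound
\begin{equation}\label{sqrtm}
\|M\|_1\le\frac\pi2\sqrt m\,\|M\|_{\infty,1}.
\end{equation}
So the proposition reduces the factor $\sqrt m$ to about $\sqrt{m/k}$, at the cost of a rank exponential in $k$.

\subsection{The continuous-time envelope}

We can now prove Theorem~\ref{thm:upper}. Take $M$ and $E$ from Section~\ref{sub:transfer}, with $\delta=1/2$. Let $Y_0=\cH_K$, and for $j\ge1$ let $Y_j$ be a closed subspace of codimension $m_j$ on which $\|g\|_1\le2^{-j}\|g\|_K$. Let $Z_j$ be the orthogonal complement of $Y_0\cap\dots\cap Y_j$ in $Y_0\cap\dots\cap Y_{j-1}$. Then $\dim Z_j\le m_j$ and $Z_j\subset Y_{j-1}$. A function lying in all the $Y_j$ is continuous and has zero $\cL_1$ norm, so $\cH_K=\bigoplus_{j\ge1}Z_j$. Using Lemma~\ref{lem:transfer}, we obtain the entrywise convergent expansion
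\begin{equation}\label{scales}
M=\sum_{j\ge1}M^{Z_j},\qquad\rank M^{Z_j}\le m_j,\qquad\|M^{Z_j}\|_{\infty,1}\le4^{1-j}.
\end{equation}

If $m_j=0$ put $S^{(j)}=0$. Otherwise let $S^{(j)}\succeq M^{Z_j}$ be given by Proposition~\ref{prop:key} with
\[
k_j=\big\lceil j^4\,16^{-j}m_j\big\rceil .
\]
One has $m_j/k_j\le16^j/j^4$ and $4^j/j^2\ge1$, hence $1+\sqrt{1+m_j/k_j}\le3\cdot4^j/j^2$. Moreover,
\[
\binom{m_j+k_j}{k_j}\le\big(e(1+16^j)\big)^{k_j}\le e^{4jk_j}.
\]
Therefore
\begin{equation}\label{blocks}
\|S^{(j)}\|_1\le\frac{6\pi}{j^2},\qquad\|S^{(j)}\|_{\infty,1}\le2\pi\,4^{-j},\qquad\rank S^{(j)}\le\exp\Big(16j\big(1+j^416^{-j}m_j\big)\Big).
\end{equation}
The series $S=\sum_jS^{(j)}$ converges in $\|\cdot\|_1$, with $\|S\|_1\le\pi^3$ and $S\succeq M$. Define
\[
Q=2\bar S+2E .
\]
This is a Mercer kernel. By \eqref{dom} with $\gamma=1$, it satisfies $Q\succeq K$ and $\|Q\|_1\le2\pi^3+\frac12<63$. Given $J$, split it into
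\[
Q_0=2\sum_{j\le J}\overline{S^{(j)}}+2E^{Y_J^\perp},\qquad Q_1=2\,\overline{\sum_{j>J}S^{(j)}}+2E^{Y_J}.
\]
By \eqref{blocks}, the rank of $Q_0$ is at most the right side of \eqref{general}. By \eqref{blocks} and Lemma~\ref{lem:transfer},
\[
\|Q_1\|_{\infty,1}\le\Big(\frac{4\pi}3+8\Big)4^{-J}\le(4\cdot2^{-J})^2 .
\]
So \eqref{general} follows from \eqref{split}. If $m_j=O(2^{pj})$ with $p\ge4$, every exponent in \eqref{general} is $O(J^52^{(p-4)J})$. Taking the least $J$ with $4\cdot2^{-J}\le\eps$ gives \eqref{upper}.

If instead $p<4$, then \eqref{sqrtm} and \eqref{scales} give $\|M\|_1\le2\pi\sum_j4^{-j}\sqrt{m_j}<\infty$. So $Q=2\bar M+2E$ is already an integrable envelope, and Lemma~\ref{lem:transfer} gives $d_Q(4\eps)\le2d_K(\eps)$. This completes the proof of Theorem~\ref{thm:upper}.\qed

\section{The counterexample}

To prove Theorem~\ref{thm:lower}, we first find a Gram matrix of many nearly orthogonal vectors in low dimension. We then show that any matrix that dominates it and has small $\|\cdot\|_1$ norm must spread its trace over many eigenvalues. Finally, one such Gram matrix is placed at each time scale of a kernel of the form \eqref{modal}.

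\subsection{Nearly orthogonal samples of sinusoids}

The following is the usual random construction of a small-bias set, as in \cite{AR}.

\begin{lemma}\label{lem:freq}
Let $m\ge1$ be an integer, let $0<\theta\le1$, and let $n$ be an odd integer with $4m^2/\theta<n\le\exp(\theta^2m/16)$. There are distinct $\nu_1,\dots,\nu_m\in\{1,\dots,\frac{n-1}2\}$ such that the matrix
\begin{equation}\label{gram}
G_{il}=\sum_{a=1}^m\cos\frac{2\pi\nu_a(i-l)}n,\qquad0\le i,l<n,
\end{equation}
satisfies $|G_{il}|\le\theta m$ for all $i\ne l$.
\end{lemma}

\begin{proof}
Draw the $\nu_a$ independently and uniformly. For $q=1,\dots,n-1$, the mean of $\cos(2\pi\nu_aq/n)$ is $-1/(n-1)$, which is at most $\theta/2$ in absolute value. By Hoeffding's inequality,
\[
\Pr\Big(\Big|\sum_a\cos\frac{2\pi\nu_aq}n\Big|>\theta m\Big)\le2e^{-\theta^2m/8}\le\frac2{n^2}.
\]
So the bound fails for some $q$ with probability at most $2/n\le2/5$. Two of the $\nu_a$ coincide with probability at most $m(m-1)/(n-1)\le1/4$. These two probabilities add up to less than one.
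\end{proof}

Each summand in \eqref{gram} is positive semidefinite of rank at most two. Thus $G\succeq0$, $\rank G\le2m$ and $G_{ii}=m$.

\subsection{Matrices that dominate the Gram matrix}

\begin{lemma}\label{lem:rigid}
Let $G$ be as in Lemma~\ref{lem:freq}, and let $S\succeq G/n^2$ satisfy $\|S\|_1\le\frac1{16\theta}$. If $S=S_0+S_1$ with $S_0,S_1\succeq0$ and $\rank S_0\le\theta n/4$, then $\|S_1\|_{\infty,1}\ge\frac1{32}$.
\end{lemma}

\begin{proof}
Let $A$ be the set of indices $i$ with $\sum_l|S_{il}|\le\frac1{8\theta n}$. By Markov's inequality it has at least $n/2$ elements. Use a superscript $A$ for the corresponding principal submatrices. Since $G^A\succeq0$ has rank at most $2m$ and trace at least $mn/2$,
\[
\tr(S^AG^A)\ge\frac{\|G^A\|_F^2}{n^2}\ge\frac{(\tr G^A)^2}{2mn^2}\ge\frac m8 .
\]
On the other hand, separating the diagonal entries from the others,
\[
\tr(S^AG^A)\le m\tr S^A+\theta m\|S\|_1\le m\tr S^A+\frac m{16}.
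\]
Hence $\tr S^A\ge\frac1{16}$. The eigenvalues of $S^A$ are bounded by its largest absolute row sum, so they are at most $\frac1{8\theta n}$. The same holds for $S_0^A\preceq S^A$, which gives $\tr S_0^A\le\frac1{32}$. It follows that $\tr S_1\ge\tr S_1^A\ge\frac1{32}$. Finally, $\tr S_1$ is the average of $u^TS_1u$ over $u\in\{\pm1\}^n$, so it is at most $\|S_1\|_{\infty,1}$.
\end{proof}

\subsection{The continuous-time counterexample}\label{sub:example}

Fix $p\ge4$ and put
\[
m_j=\lceil2^{pj}\rceil,\qquad\alpha_j=2^{-pj},\qquad
\theta_j=\begin{cases}4^{-j}&\text{if }p>4,\\ j\,4^{-j}&\text{if }p=4.\end{cases}
\]
Let $n_j$ be the largest odd integer not exceeding $\exp(\theta_j^2m_j/16)$. The quantity $\theta_j^2m_j$ is at least $2^{(p-4)j}$ if $p>4$ and equals $j^2$ if $p=4$, while $\log(4m_j^2/\theta_j)=O(j)$. So there is $j_0\ge1$ such that Lemma~\ref{lem:freq} applies for all $j\ge j_0$. It provides frequencies $\nu_{ja}$ and matrices $G^{(j)}$. Define
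\begin{equation}\label{example}
K=\sum_{j\ge j_0}K^{(j)},\qquad
K^{(j)}(t,s)=4^{-j}\alpha_j^2\,e^{-\alpha_j(t+s)}\sum_{a=1}^{m_j}\cos\big(2\pi\alpha_j\nu_{ja}(t-s)\big).
\end{equation}
Since $|K^{(j)}|\le4^{-j}$, the series converges uniformly. So $K$ is a bounded Mercer kernel of the form \eqref{modal}.

\emph{Stability and effective dimension.}
The kernel $K^{(j)}$ has rank $2m_j$. The unit ball of its RKHS consists of the functions $g(t)=2^{-j}\alpha_je^{-\alpha_jt}f(\alpha_jt)$, where
\[
f(x)=\sum_a\big(b_a\cos2\pi\nu_{ja}x+b_a'\sin2\pi\nu_{ja}x\big),\qquad\sum_a\big(b_a^2+(b_a')^2\big)\le1 .
\]
The $\nu_{ja}$ are distinct positive integers, so the integral of $|f|$ over any unit interval is at most $1/\sqrt2$. Summing a geometric series, such functions satisfy
\begin{equation}\label{tailj}
\int_T^\infty|g(t)|\,dt\le\frac32\,2^{-j}e^{-\lfloor\alpha_jT\rfloor}\qquad\forall T\ge0 .
\end{equation}
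Taking $T=0$ gives $\|K^{(j)}\|_{\infty,1}\le\frac944^{-j}$, and then $\|\sum_{j>J}K^{(j)}\|_{\infty,1}\le4^{-J}$. Hence $K$ is stable and, by \eqref{split},
\[
d_K(2^{-J})\le2\sum_{j\le J}m_j=O(2^{pJ}).
\]

\emph{The envelopes.}
Let $Q$ be an integrable envelope of $K$. Multiplying $Q$ by a constant only changes $c$ in \eqref{lower}, so we assume $Q\succeq K$. The intervals $I_j=[1/\alpha_j,2/\alpha_j)$ are disjoint, and therefore
\begin{equation}\label{eta}
\eta_j:=\int_{I_j\times I_j}|Q(t,s)|\,dt\,ds\qquad\text{satisfies}\qquad\sum_j\eta_j<\infty .
\end{equation}
Fix $j$ and write $n=n_j$. Divide $I_j$ into $n$ consecutive cells of equal length, numbered from $0$. Let $v_i(t)$ equal $e^{\alpha_jt-2}$ on the $i$-th cell and zero elsewhere. The $v_i$ have disjoint supports and take values in $[0,1]$. The substitution $x=\alpha_jt$ gives
\[
\int_{\R_+^2}K^{(j)}(t,s)v_i(t)v_l(s)\,dt\,ds=4^{-j}e^{-4}\sum_a\Big(\frac{\sin(\pi\nu_{ja}/n)}{\pi\nu_{ja}}\Big)^2\cos\frac{2\pi\nu_{ja}(i-l)}n .
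\]
Since $\nu_{ja}\le n/2$, each squared factor is at least $4/(\pi n)^2$. Let $c_0=\pi^2e^4/4$ and
\begin{equation}\label{compress}
S_{il}=c_0\,4^j\int_{\R_+^2}Q(t,s)v_i(t)v_l(s)\,dt\,ds .
\end{equation}
From $Q\succeq K^{(j)}$ we get $S\succeq G^{(j)}/n^2$, and clearly $\|S\|_1\le c_04^j\eta_j$. So Lemma~\ref{lem:rigid} applies to $S$ whenever
\begin{equation}\label{good}
16\,c_0\,4^j\theta_j\,\eta_j\le1 .
\end{equation}
Now split $Q=Q_0+Q_1$ as in \eqref{split}, with $r=d_Q(\eps)$. Applying \eqref{compress} to the two terms gives $S=S_0+S_1$ with $S_0,S_1\succeq0$, $\rank S_0\le r$ and $\|S_1\|_{\infty,1}\le c_04^j\eps^2$. Hence, if \eqref{good} holds and $32c_04^j\eps^2<1$, Lemma~\ref{lem:rigid} forces $r>\theta_jn_j/4$, so that
\begin{equation}\label{final}
\log d_Q(\eps)\ge\frac{\theta_j^2m_j}{16}-O(j).
\end{equation}

Let $J$ be the largest integer with $32c_04^J\eps^2<1$, so that $2^J$ is of order $1/\eps$. If $p>4$, then \eqref{eta} shows that \eqref{good} holds for all large $j$. Using \eqref{final} with $j=J$ proves the first case of \eqref{lower}. If $p=4$, condition \eqref{good} reads $\eta_j\le1/(16c_0j)$. For large $J$ it holds for some $j\in[J/2,J]$, since otherwise the sum of the $\eta_j$ over this range would be at least $1/(32c_0)$, against \eqref{eta}. For this $j$, \eqref{final} gives $\log d_Q(\eps)\ge J^2/64-O(J)$. This completes the proof of Theorem~\ref{thm:lower}.\qed

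\begin{remark}
The same bounds hold in discrete time. In Theorems~\ref{thm:exist} and~\ref{thm:upper} one takes $M=K$ and $E=0$. In Theorem~\ref{thm:lower} one replaces \eqref{example} by the block diagonal matrix with blocks $4^{-j}G^{(j)}/n_j^2$. The nonzero eigenvalues of $G^{(j)}$ equal $n_j/2$, so the $j$-th block has $\|\cdot\|_{\infty,1}$ norm at most $4^{-j}/2$. Lemma~\ref{lem:rigid} is then applied to $4^j$ times the corresponding diagonal block of $Q$.
\end{remark}

\section{The number of measurements}\label{sec:stat}

Consider the problem of estimating an impulse response $g$ from the output samples
\[
y_i=\int_0^\infty g(t)u_i(t)\,dt+\xi_i,\qquad i=1,\dots,N .
\]
Here $u_i\in\cD_\infty$ is the past of the input at the $i$-th sampling instant, with time reversed, and may depend measurably on $y_1,\dots,y_{i-1}$. The $\xi_i$ are independent centered Gaussian variables with fixed variance $\sigma^2>0$. Let $N_K(\eps)$ be the least $N\ge1$ for which some choice of inputs and some estimator $\hat g$, linear or not, achieve
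\[
\sup_{\|g\|_K\le1}\mathbb E\,\|\hat g-g\|_1\le\eps .
\]
A rough comparison of $N_K$ with $d_K$ is enough for our purposes. It uses two standard devices, systems of maximal volume and Gaussian priors (for the latter see e.g.\ \cite{Heinrich}).

\begin{lemma}\label{lem:samples}
Let $K$ be a stable Mercer kernel, let $\delta>0$ and put $r=d_K(\delta)$. Then
\[
N_K(3\delta)\le1+2r\big\lceil(2r\sigma/\delta)^2\big\rceil,\qquad N_K(\delta/600)>r/2 .
\]
\end{lemma}

\begin{proof}
Let $\cV\subset\cH_K$ be the set of representers of the functionals $g\mapsto\int gu$, $u\in\cD_\infty$. It is the image of $\cD_\infty$ under the adjoint of the compact inclusion $\cH_K\to\cL_1$, so it is compact. One has $\|g\|_1=\max_{v\in\cV}\langle g,v\rangle_K$ and, for every finite-dimensional subspace $V$,
\begin{equation}\label{duality}
\max_{v\in\cV}\dist(v,V)=\sup\{\|g\|_1:\ g\perp V,\ \|g\|_K\le1\}.
\end{equation}
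Given independent $v_1,\dots,v_s\in\cV$, let $h_1,\dots,h_s$ be the dual basis in their span $V$. Then $1/\|h_i\|_K$ is the distance of $v_i$ from the span of the other vectors, and $P_Vg=\sum_i\langle g,v_i\rangle_Kh_i$.

\emph{Upper bound.}
Choose $0\le s\le2r+1$ and $v_1,\dots,v_s\in\cV$ that maximize the Gram determinant divided by $(2\delta)^{2s}$. The empty determinant is one, so the vectors are independent. Deleting a vector cannot increase the objective, hence $\|h_i\|_K\le1/(2\delta)$. Let $Y$ attain the minimum in \eqref{dim} for $d_K(\delta)$. Then $\|P_Yv_i\|_K\le\delta$, and
\[
s-r\le\tr(P_YP_V)=\sum_i\langle P_Yv_i,h_i\rangle_K\le s/2 .
\]
Thus $s\le2r$, and adding a vector is allowed. As this cannot increase the objective, \eqref{duality} is at most $2\delta$. Replacing $v_i$ by $v\in\cV$ multiplies the determinant by at least $\langle v,h_i\rangle_K^2$, so $\|h_i\|_1\le1$. Measure each $\langle g,v_i\rangle_K$ a number $n=\lceil(2r\sigma/\delta)^2\rceil$ of times, let $\bar y_i$ be the average, and put $\hat g=\sum_i\bar y_ih_i$. On the unit ball $\|g-P_Vg\|_1\le2\delta$. The noise term is absent if $s=0$, and otherwise $\mathbb E\|\hat g-P_Vg\|_1\le s\sigma/\sqrt n\le\delta$.

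\emph{Lower bound.}
Suppose that $s:=2N\le r$ and that $N$ measurements achieve accuracy $\eps$. Choose $v_1,\dots,v_s\in\cV$ with maximal Gram determinant. By \eqref{duality}, every subspace of dimension less than $s$ is at distance more than $\delta$ from some element of $\cV$. So the $v_i$ are independent and $\|h_i\|_K\le1/\delta$. Let $v_i$ represent $a_i\in\cD_\infty$, and collect the $a_i$ and the $h_i$ into vector functions $a$ and $h$. Then $\int h(t)a(t)^Tdt=I$ and $|a(t)|\le\sqrt s$.

Draw $g=\tau\sum_i\zeta_ih_i$, with $\zeta$ a standard Gaussian vector and $\tau=\delta/(6\sqrt s)$. Then $\mathbb E\|g\|_K^2\le1/36$. Two applications of Markov's inequality give
\begin{equation}\label{markov}
\Pr\big(\|\hat g-g\|_1>\delta/31\big)\le\frac1{36}+\frac{31\eps}\delta .
\end{equation}
The inputs are functions of the data. So, conditionally on the data, $\zeta$ is Gaussian with covariance $\Gamma=(I+X^TX)^{-1}$ for a matrix $X$ with $N$ rows, and $\tr\Gamma^{1/2}\ge s-N=s/2$. Let $\tilde g$ be $g$ minus its conditional mean. The integral of its conditional standard deviation is
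\[
\Lambda:=\tau\int|\Gamma^{1/2}h(t)|\,dt\ge\frac\tau{\sqrt s}\int a(t)^T\Gamma^{1/2}h(t)\,dt=\frac\tau{\sqrt s}\tr\Gamma^{1/2}\ge\frac\delta{12}.
\]
Conditionally, $\|\tilde g\|_1$ has mean $\sqrt{2/\pi}\,\Lambda>2\delta/31$ and, by Minkowski's inequality, second moment at most $\Lambda^2$. By the Paley--Zygmund inequality it exceeds $\delta/31$ with probability at least $1/(2\pi)$. The conditional law of $\tilde g$ is symmetric, and $\max(\|\tilde g+f\|_1,\|\tilde g-f\|_1)\ge\|\tilde g\|_1$ for every $f$. So the left side of \eqref{markov} is at least $1/(4\pi)$, which gives $\eps>\delta/600$.
\end{proof}

\begin{corollary}\label{cor:stat}
Let $p>4$.
\begin{enumerate}
\item[(i)] The kernel $K$ in \eqref{example} satisfies $N_K(\eps)=O(\eps^{-3p-2})$. Accuracy $\eps$ on its unit ball is also achieved by a single experiment started at rest, with input in $[-1,1]$, unit sampling period, and duration polynomial in $1/\eps$.
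\item[(ii)] Every integrable envelope $Q$ of this kernel satisfies $N_Q(\eps)\ge\exp(c\,\eps^{-(p-4)})$ for some $c>0$ and all small $\eps$.
\item[(iii)] Every stable Mercer kernel with effective dimension $O(\eps^{-p})$ has an integrable envelope $Q$ with $N_Q(\eps)\le\exp\big(C\eps^{-(p-4)}\log^5(1/\eps)\big)$ for some $C$ and all small $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
All the claims follow from Lemma~\ref{lem:samples} and Theorems~\ref{thm:upper} and~\ref{thm:lower}, except the one on a single experiment. Let $T=\lceil J2^{pJ}\rceil$, so that $\alpha_jT\ge J$ for $j\le J$. Apply \eqref{quad} with inputs supported in $[T,\infty)$. By \eqref{tailj}, every $g$ with $\|g\|_K\le1$ satisfies
\[
\Big(\int_T^\infty|g|\Big)^2\le\frac94\sum_{j\ge j_0}4^{-j}e^{-2\lfloor\alpha_jT\rfloor}\le\frac34\big(e^{-2J}+4^{-J}\big)\le4\cdot4^{-J}.
\]
Take the inputs $u_1,\dots,u_N$ and the estimator from the upper bound in Lemma~\ref{lem:samples}, with $\delta=\eps/4$. Feed the system with the input defined by $u(iT-t)=u_i(t)$ for $0\le t<T$, and keep the samples at times $T,2T,\dots,NT$. The past of the input at time $iT$ agrees with $u_i$ on $[0,T)$, so the mean of each measurement changes by at most $4\cdot2^{-J}$. Since $s\le2r$ and $\|h_i\|_1\le1$, the error of the estimator grows by at most $8r\,2^{-J}$. As $r=O(\eps^{-p})$, this is at most $\delta$ for some $J=O(\log(1/\eps))$. The duration $NT$ is then polynomial in $1/\eps$.
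\end{proof}

\section{Conclusions}

Absolute integrability becomes a necessary and sufficient stability test for Mercer kernels once the space may be enlarged. The enlargement costs only a constant factor in the bound $O(\eps^{-p})$ on the effective dimension when $p<4$. When $p>4$ its worst-case cost is $\exp(\eps^{-(p-4)+o(1)})$, both in parameters and in measurements. So the gap found by Bisiacco and Pillonetto affects identification: some classes of systems can be learned in polynomial experiment time, and yet no RKHS with an absolutely integrable Mercer kernel that contains them can be learned from polynomially many data.

The scope of the lower bounds should be kept in mind. They concern spaces that contain $\cH_K$ and guarantees that are uniform over their unit balls. They do not exclude that an estimator built on an integrable kernel, for instance a truncation of $K$, performs well on $\cH_K$. The example also has very high resonance frequencies, and Corollary~\ref{cor:stat}(i) places no limit on the bandwidth of the input. Two questions remain open: the exact power of the logarithm in \eqref{upper}, and whether \eqref{upper} can always be achieved by a pointwise nonnegative envelope.

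\end{document}
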